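# Preconditioning SGD Beyond the Covariance: A Sharp Unlabeled-Data Threshold for Least Square Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioning has been proposed as a way to make single-pass stochastic gradient descent (SGD) generalize as well as ridge regression. Existing designs are built from the data covariance and use unlabeled data only to estimate it. We ask whether the covariance is the right object to learn, under the usual bounded fourth-moment assumption. First, we show that it is not. For every fixed $k$, there are instances on which ridge regression has excess risk $O(1/N)$ from $N$ samples, while SGD with any preconditioner computed from the first $k$ moments has constant excess risk until its sample size is proportional to the dimension. Second, we construct a preconditioner from $(1+\varepsilon)N$ unlabeled samples with which SGD matches ridge regression, up to a constant factor, on every instance with bounded signal-to-noise ratio. The same construction matches any estimator that is linear in the labels. Finally, we show that $(1-\varepsilon)N$ unlabeled samples do not suffice, even when the covariance is known exactly.

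## 1 Introduction

The implicit regularization of SGD is often measured against the explicit regularization of ridge regression. Zou et al. (2021) compared the two methods instance by instance and found problems on which SGD falls behind. Su, Zou and Wu (2024) attributed the gap to the uneven spectrum of the covariance $\mathbf H$ and proposed the preconditioner $(\beta\mathbf H+\mathbf I)^{-1}$ to remove it. They study an ideal setting, in which $\mathbf H$ is known, and a practical one, in which it is estimated from $M$ unlabeled samples.

This division treats unlabeled data as an imperfect substitute for $\mathbf H$. The view is natural, because the mean trajectory of SGD depends on the input distribution only through $\mathbf H$. Ridge regression has no such property, which leads to our central question:

> *What must a preconditioner know about the inputs for SGD to match ridge regression, and how many unlabeled samples does it take to learn it?*

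There are two difficulties. Known comparisons rely on formulas for the ridge risk in terms of the spectrum of $\mathbf H$, and we will see that these formulas fail under a fourth-moment assumption. One could instead simulate ridge regression on unlabeled data. However, one simulation consumes $N$ samples, and it does not distinguish the directions that ridge learns from those that it merely interpolates.

**Our contributions.**

- We show that no fixed number of moments suffices to choose a good preconditioner. The sample inflation over ridge is unbounded even when $\mathbf H=\mathbf I$. The estimated preconditioner of Su et al. fails on the same instances for every $M$ (Theorem 1).
- We construct a preconditioner from $(1+\varepsilon)N$ unlabeled samples with which constant-stepsize, tail-averaged SGD matches any given linear estimator on $N$ labels. The guarantee holds simultaneously for all targets with bounded signal-to-noise ratio. It needs no condition on the spectrum, the dimension or the regularization (Theorem 2).
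- We show that with $(1-\varepsilon)N$ unlabeled samples, every choice of preconditioner loses a polynomial factor to ridge in expected risk. The threshold is therefore $M/N=1$ (Theorem 3).

**Notation.** We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$. Constants with a subscript $k$ depend only on $k$. We set $\|\mathbf w\|_{\mathbf H}^2=\mathbf w^\top\mathbf H\mathbf w$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $(\cdot)^+$ denote the Euclidean or operator norm, the Frobenius norm and the pseudoinverse.

## 2 Related Work

**Risk comparisons between SGD and ridge.** Most instance-wise comparisons combine the SGD bounds of Zou et al. (2023) with the ridge bounds of Tsigler and Bartlett (2023). For inputs with independent sub-Gaussian whitened coordinates, Wu et al. (2025) prove that gradient descent dominates ridge and is incomparable with SGD. Kahalé (2026) needs only moment conditions, and matches ridge up to logarithmic factors with a regularized variant of SGD, provided that the ridge parameter is not too small. Theorem 2 needs neither independent coordinates nor a restriction on the ridge parameter. It loses no logarithm and applies to every linear competitor.

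**Preconditioning with unlabeled data.** Amari et al. (2021) and Su et al. (2024) use unlabeled samples to approximate a function of $\mathbf H$. Wan and Fang (2026) combine a sketch of $\mathbf H$ with momentum and obtain near-minimax rates on power-law classes under a fourth-moment assumption. We show that instance-wise guarantees under this assumption require information that $\mathbf H$ does not contain.

**Techniques.** In sequence models and fixed designs, projection estimators are known to compete with linear shrinkage (Donoho, Liu and MacGibbon, 1990; Dhillon et al., 2013). In our random design, the difficulty is to find the subspace. We borrow the randomized range finder (Halko, Martinsson and Tropp, 2011), the idea of cross-fitting (Chernozhukov et al., 2018) and the lower-tail inequality of Oliveira (2016). Our hard instances adapt the hidden-direction moment matching of Diakonikolas, Kane and Stewart (2017). They exploit unequal sample norms, whose effect on sample covariance spectra is well known (El Karoui, 2009).

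## 3 Problem Setup and Preliminaries

Let $\mathbf x\in\mathbb R^d$ have $\mathbf H=\mathbb E[\mathbf x\mathbf x^\top]\succ0$, and let $y=\langle\mathbf x,\mathbf w^*\rangle+\xi$. The excess risk is $\mathcal E(\mathbf w)=\|\mathbf w-\mathbf w^*\|_{\mathbf H}^2$.

**Assumption 1 (Bounded fourth moment).** For some $\alpha\ge2$ and all $\mathbf w$, we have $\mathbb E\langle\mathbf x,\mathbf w\rangle^4\le\alpha\|\mathbf w\|_{\mathbf H}^4$.

**Assumption 2 (Well-specified noise).** The noise $\xi$ is independent of $\mathbf x$, with mean zero and variance $\sigma^2>0$.

Assumption 1 is equivalent to the fourth-moment assumption of Su et al., up to changing $\alpha$ by one. They bound the noise only from above, but a lower bound on the competitor's variance requires noise to be present, so we fix its level. We write $\boldsymbol\theta=\mathbf H^{1/2}\mathbf w^*$ and $\rho^2=\|\boldsymbol\theta\|^2/\sigma^2$.

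**Preconditioned SGD.** Given $\mathbf G\succeq0$, a stepsize $\eta$ and an even $N$, start from $\mathbf w_0=\mathbf 0$ and set
$$
\mathbf w_{t+1}=\mathbf w_t-\eta(\langle\mathbf w_t,\mathbf x_t\rangle-y_t)\mathbf G\mathbf x_t,\qquad
\mathbf w_{\rm sgd}(N,\mathbf G;\eta)=\frac2N\sum_{t=N/2}^{N-1}\mathbf w_t. \tag{1}
$$
Our upper bound concerns (1). Our lower bounds hold for every scheme that uses $T$ labeled samples and has the form
$$
\mathbf w_0=\mathbf 0,\qquad \mathbf w_{t+1}=\sum_{s\le t}(y_s-\langle\mathbf w_s,\mathbf x_s\rangle)\,\mathbf G_{t,s}\mathbf x_s,\qquad\text{output }\mathbf w_T. \tag{2}
$$
The matrices $\mathbf G_{t,s}$ are arbitrary, so (2) covers time-varying preconditioners, momentum and averaging.

A *$(k,M)$-rule* chooses these matrices, possibly at random, from the exact moments of $\mathbf x$ up to order $k$ and from $M$ unlabeled samples. The unlabeled samples are independent of the labeled ones. The *conditional risk* is the expectation of $\mathcal E$ over the labeled samples, given the chosen matrices.

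**Linear estimators.** A linear estimator has the form $\widehat{\mathbf w}=\mathbf L(\mathbf X)\mathbf y$, where $\mathbf X\in\mathbb R^{N\times d}$ is the design and $\mathbf L$ is measurable. Examples include ridge regression, with $\mathbf L=(\mathbf X^\top\mathbf X+\lambda\mathbf I)^{-1}\mathbf X^\top$, and ridge with any penalty matrix. Gradient descent, multi-pass SGD in any fixed order and principal component regression are also linear. The risk splits as
$$
\mathbb E\,\mathcal E(\widehat{\mathbf w})=b+\sigma^2v,\qquad
b=\mathbb E\|\mathbf w^*-\mathbf L\mathbf X\mathbf w^*\|_{\mathbf H}^2,\qquad
v=\mathbb E\|\mathbf H^{1/2}\mathbf L\|_F^2. \tag{3}
$$
We may assume that both terms are finite.

## 4 Main Results

**Overview of the results.** We first show that exact moments do not close the gap to ridge regression. We then design a preconditioner that does, and prove that its use of unlabeled data is optimal to first order. All proofs are in the appendix.

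### 4.1 Limits of Preconditioned SGD with Known Covariance

A *$k$-matched family* is a collection of instances indexed by the unit vectors $\mathbf u\in\mathbb R^d$, with $\mathbf w^*=\mathbf u$, $\sigma=1$, $\mathbf H=\mathbf I$ and $\alpha=13/4$, whose input moments up to order $k$ do not depend on $\mathbf u$.

**Theorem 1 (Moments do not suffice).** *For every $k\ge4$ there are $c_k,C_k>0$ such that, for all $N\ge1$ and $d\ge11N^2$, some $k$-matched family has the following properties for every $T\le c_kd$.*

1. *For every $\mathbf u$, ridge regression with $\lambda=1$ and $N$ samples has expected excess risk at most $C_k/N$.*
2. *For every $(k,0)$-rule there is a $\mathbf u$ for which the conditional risk of (2) is at least $1/2$, with probability at least $1/2$.*
3. *Let $\boldsymbol\Sigma$ be the empirical second-moment matrix of any number $M$ of unlabeled samples, and let $\mathbf G=(\beta\boldsymbol\Sigma+\mathbf I)^{-1}$. For every $\mathbf u$, with probability at least $1/2$, the conditional risk of $\mathbf w_{\rm sgd}(T,\mathbf G;\eta)$ is at least $1/2$ for all $\beta\ge0$ and $0<\eta\le1/\operatorname{tr}(\mathbf G\mathbf H)$.*

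Since $d$ is arbitrary, no sample inflation depending only on $N$ repairs the gap. In these instances a small fraction of the inputs equal $\mathbf u$, and the others have norm of order $\sqrt d$. Ridge regression learns from the short inputs and fits the long ones harmlessly. The first $k$ moments do not reveal the short inputs.

Theorem 1 also delimits the results of Su et al. Their ridge lower bound is stated under moment assumptions, but it is imported from results with stronger distributional hypotheses. On our instances it would give a constant, so part 1 shows that it needs additional hypotheses. Their comparison theorems assume that $N$ is sufficiently large, and Theorem 1 shows that this requirement cannot be made uniform over instances.

### 4.2 Design of the Precondition Matrix

**Motivation of design.** Fix a linear competitor $\mathbf L$. Three observations guide the construction.

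1. In whitened coordinates, the mean of $\mathbf L\mathbf X$ has squared Frobenius norm at most $Nv$ and moves the target by at most $\sqrt b$ (Lemma A.1). Hence the targets that $\mathbf L$ learns lie near one subspace of dimension $O(Nv)$.
2. A single draw of $\mathbf L\mathbf X$ cannot replace this mean. For minimum-norm interpolation it fixes an $N$-dimensional subspace, however small $v$ is.
3. On average, $\mathbf H^{1/2}\mathbf L$ has at most $8Nv$ singular values above $(8N)^{-1/2}$. In all other directions it contracts label errors. We can therefore feed it crude pseudo-labels and refine them recursively, as long as each point is labeled by a map built without that point.

**Design of precondition.** Fix $\varepsilon\in(0,1)$ and set
$$
q=\lceil\log_2N\rceil,\qquad \ell=\Big\lfloor\frac{\varepsilon N}{2q}\Big\rfloor,\qquad n=\Big\lfloor\frac{\varepsilon N}{2}\Big\rfloor,\qquad m=\Big\lfloor\frac{n}{800\alpha}\Big\rfloor .
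$$
Draw a *pool* of $N+q\ell$ unlabeled points and cut it into consecutive blocks of size $\ell$, the last possibly shorter. Draw $n$ further points, called *anchors*, and let $\mathbf U\in\mathbb R^{n\times d}$ be their design matrix divided by $\sqrt n$. This uses at most $(1+\varepsilon)N$ points. Let $\boldsymbol\Omega\in\mathbb R^{N\times m}$ be an independent standard Gaussian matrix.

*Step 1: simulate.* For each set $S$ of at most $q$ blocks, let $\mathbf X_S$ hold the first $N$ pool points outside $S$. Put
$$
\mathbf L_S=\mathbf L(\mathbf X_S),\qquad \mathcal R_S=\operatorname{range}(\mathbf L_S\boldsymbol\Omega),\qquad \mathbf J_S=\mathbf L_S\boldsymbol\Omega(\mathbf U\mathbf L_S\boldsymbol\Omega)^+ .
$$
Thus $\mathcal R_S$ is spanned by the competitor's fits to $m$ vectors of pure noise, and $\mathbf J_S$ performs least squares over $\mathcal R_S$ on the anchors. Let $\mathbf P_S$ be the orthogonal projector onto the left singular vectors of $\mathbf U\mathbf L_S$ with singular value above $(8N)^{-1/2}$.

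*Step 2: cross-fit.* Define $\mathbf A_S\in\mathbb R^{n\times n}$ by downward induction, starting from $\mathbf A_S=\mathbf 0$ when $|S|=q$. For $|S|<q$, let $\mathbf x_{S,t}$ be the $t$-th point of $\mathbf X_S$, and let $S_t$ be $S$ together with the block containing that point. Let $\mathbf Y_S\in\mathbb R^{N\times n}$ have rows $\mathbf x_{S,t}^\top\mathbf J_{S_t}\mathbf A_{S_t}$, and set
$$
\mathbf A_S=\mathbf P_S+(\mathbf I-\mathbf P_S)\mathbf U\mathbf L_S\mathbf Y_S. \tag{4}
$$

*Step 3: threshold.* Let $\boldsymbol\Pi$ be the orthogonal projector onto the right singular vectors of $\mathbf I-\mathbf A_\emptyset$ with singular value at most $1/2$, and let $D$ be its rank. Output
$$
\mathbf G=\mathbf J_\emptyset\boldsymbol\Pi\mathbf J_\emptyset^\top,\qquad \eta=\frac1{4\alpha(D+1)}. \tag{5}
$$

The construction uses no labels and no knowledge of $\mathbf H$, $\mathbf w^*$ or $\sigma$. It evaluates $\mathbf L$ at most $(17/\varepsilon)^q$ times, which is polynomial in $N$ for fixed $\varepsilon$.

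### 4.3 Effectiveness of Preconditioned SGD with Unlabeled Data

**Theorem 2 (Preconditioned SGD comparable to every linear estimator).** *There are absolute constants $c,C>0$ such that the following holds under Assumptions 1 and 2. Let $N$ be even with $N/\log N\ge C(\alpha/\varepsilon)\log(2/\varepsilon)$. Let $\widehat{\mathbf w}$ be any linear estimator on $N$ samples, and let $\mathbf G,\eta$ be given by (5). Then there is an event $\mathcal G$, determined by the unlabeled data and $\boldsymbol\Omega$, with $\mathbb P(\mathcal G)\ge1-e^{-c\varepsilon N/\alpha}$, such that for all $\mathbf w^*$ and $\sigma$,*
$$
\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathcal E(\mathbf w_{\rm sgd}(N,\mathbf G;\eta))\big]
\lesssim b+\Big(1+\frac{\alpha\rho^2}{\varepsilon}\Big)\sigma^2v
\le\Big(1+\frac{\alpha\rho^2}{\varepsilon}\Big)\mathbb E\,\mathcal E(\widehat{\mathbf w}).
$$
*Moreover, $\mathbb E[\mathbf 1_{\mathcal G}\operatorname{rank}\mathbf G]\le44Nv$.*

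In the regime $\rho=O(1)$ considered by Su et al., this is a constant-factor comparison with the same number of labels. The condition on $N$ involves only $\alpha$ and $\varepsilon$. For smaller $N$, Lemma A.1 shows that $\mathbf G=\mathbf 0$ is within a factor $2+2N\rho^2$, so a constant-factor comparison holds at every sample size. If the competitor is tuned to the instance, the theorem applies with that tuning. In particular, preconditioned SGD matches optimally stopped gradient descent, which plain SGD cannot do (Wu et al., 2025).

### 4.4 Necessity of $N$ Unlabeled Samples

**Theorem 3 (The threshold is sharp).** *Fix $k\ge4$ and let $\gamma=1/(2k)$. For all $N\ge N_k$ and $d\ge11N^2$, there is a $k$-matched family with the following properties.*

1. *For every $\mathbf u$, ridge regression with $\lambda=1$ and $N$ samples has expected excess risk at most $2N^{-\gamma}$.*
2. *For every $(k,M)$-rule with $M\le N$ and $T\le d/64$, there is a $\mathbf u$ for which the conditional risk of (2) is at least $1/2$, with probability at least $\frac12N^{-\gamma M/N}$.*

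*In particular, if $M\le(1-\varepsilon)N$, the expected risk of (2) is at least $N^{\gamma\varepsilon}/8$ times that of ridge regression.*

The failure probability here is only polynomially small. The polynomial loss therefore survives the removal of an exponentially unlikely event, such as the one in Theorem 2. When $M=o(N)$, the same construction gives failure with probability $1/2-o(1)$ while the ridge risk tends to zero (Appendix D).

## 5 Discussion

**Conclusion.** Under bounded fourth moments, preconditioning closes the gap between single-pass SGD and every linear estimator, but the covariance does not determine a suitable preconditioner. Slightly more unlabeled than labeled samples are enough to learn one, and slightly fewer are not.

**Limitation and Future Work.** Our result is statistical. Computing (5) costs more than running the competitor once, although the same low-rank matrix then serves every target. A near-linear-time construction for ridge regression would be valuable. We have not optimized the dependence on $\rho$ and $\varepsilon$. The sharp threshold concerns expected risk, and the threshold for comparisons at a fixed confidence level remains open.

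## References

- S. Amari et al. When does preconditioning help or hurt generalization? ICLR, 2021.
- F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS, 2013.
- V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal, 2018.
- P. Dhillon, D. Foster, S. Kakade and L. Ungar. A risk comparison of ordinary least squares vs ridge regression. JMLR, 2013.
- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- D. Donoho, R. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. Annals of Statistics, 1990.
- N. El Karoui. Concentration of measure and spectra of random matrices. Annals of Applied Probability, 2009.
- N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. SIAM Review, 2011.
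- N. Kahalé. Stochastic gradient descent with initial regularization. arXiv:2608.22953, 2026.
- R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. Probability Theory and Related Fields, 2016. arXiv:1312.2903.
- J. Su, D. Zou and C. Wu. Improving implicit regularization of SGD with preconditioning for least square problems. arXiv:2403.08585, 2024.
- A. Tsigler and P. Bartlett. Benign overfitting in ridge regression. JMLR, 2023.
- H. Wan and C. Fang. Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.
- J. Wu, P. Bartlett, S. Kakade, J. Lee and B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.
- D. Zou, J. Wu, V. Braverman, Q. Gu, D. Foster and S. Kakade. The benefits of implicit regularization from SGD in least squares problems. NeurIPS, 2021.
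- D. Zou, J. Wu, V. Braverman, Q. Gu and S. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. JMLR, 2023.

## Appendix A. Excess Risk Analysis of Linear Estimators and Preconditioned SGD

The first lemma is a form of the Cramér–Rao inequality. The second is a low-rank bound for averaged SGD in the style of Bach and Moulines (2013).

**Lemma A.1.** *For a linear estimator on $T$ samples, let $\mathbf F=\mathbf H^{1/2}\,\mathbb E[\mathbf L\mathbf X]\,\mathbf H^{-1/2}$. Then*
$$
\|\mathbf F\|_F^2\le Tv,\qquad \|(\mathbf I-\mathbf F)\boldsymbol\theta\|^2\le b,\qquad \|\boldsymbol\theta\|^2\le2b+2Tv\|\boldsymbol\theta\|^2 .
$$

*Proof.* Let $\mathbf l_i^\top$ be the $i$-th row of $\mathbf H^{1/2}\mathbf L$. For every unit vector $\mathbf z$, Cauchy–Schwarz gives
$$
(\mathbf F\mathbf z)_i^2=\big(\mathbb E[\mathbf l_i^\top\mathbf X\mathbf H^{-1/2}\mathbf z]\big)^2\le T\,\mathbb E\|\mathbf l_i\|^2 .
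$$
Maximizing over $\mathbf z$ and then summing over $i$ proves the first claim. The second is Jensen's inequality. The third follows from $\boldsymbol\theta=(\mathbf I-\mathbf F)\boldsymbol\theta+\mathbf F\boldsymbol\theta$. ∎

**Lemma A.2.** *Let $\mathbf G=\boldsymbol\Phi\boldsymbol\Phi^\top$ be a fixed matrix of rank at most $D$, and suppose $\alpha\eta\operatorname{tr}(\mathbf G\mathbf H)\le1/2$. For every vector $\mathbf c$,*
$$
\mathbb E\,\mathcal E(\mathbf w_{\rm sgd})\le2\|\mathbf w^*-\boldsymbol\Phi\mathbf c\|_{\mathbf H}^2+\frac{2\|\mathbf c\|^2}{\eta N}+\frac{8D(\sigma^2+\alpha\|\boldsymbol\theta\|^2)}{N}.
$$

*Proof.* Write $r_t=\langle\mathbf w_t,\mathbf x_t\rangle-y_t$ and $E_t=\mathbb E\,\mathcal E(\mathbf w_t)$. The two assumptions and Cauchy–Schwarz give
$$
\mathbb E[r_t^2\mathbf x_t\mathbf x_t^\top]\preceq(\sigma^2+\alpha E_t)\mathbf H. \tag{6}
$$
We have $\mathbf w_t=\boldsymbol\Phi\mathbf c_t$, where $\mathbf c_0=\mathbf 0$ and $\mathbf c_{t+1}=\mathbf c_t-\eta r_t\boldsymbol\Phi^\top\mathbf x_t$. Since $-2\mathbf w^\top\mathbf H(\mathbf w-\mathbf w^*)\le\|\boldsymbol\theta\|^2-\mathcal E(\mathbf w)$, (6) and the stepsize condition imply
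$$
\mathbb E\|\mathbf c_{t+1}\|^2-\mathbb E\|\mathbf c_t\|^2\le\eta\Big(\|\boldsymbol\theta\|^2-\frac{E_t}2+\frac{\sigma^2}{2\alpha}\Big).
$$
The sum of the left side over $t<N$ is nonnegative, so
$$
\sum_{t<N}(\sigma^2+\alpha E_t)\le2N(\sigma^2+\alpha\|\boldsymbol\theta\|^2). \tag{7}
$$

Let $\mathbf K=\eta\mathbf H^{1/2}\mathbf G\mathbf H^{1/2}$, so that $0\preceq\mathbf K\preceq\mathbf I$, and let $\mathbf e_t=\mathbf H^{1/2}(\mathbf w_t-\mathbf w^*)$. Then $\mathbf e_{t+1}=(\mathbf I-\mathbf K)\mathbf e_t+\mathbf K\boldsymbol\zeta_t$, where $\boldsymbol\zeta_t=\mathbf e_t-r_t\mathbf H^{-1/2}\mathbf x_t$. The $\boldsymbol\zeta_t$ are martingale differences, with covariance at most $(\sigma^2+\alpha E_t)\mathbf I$ by (6). The tail average of the $\mathbf e_t$ equals $-\mathbf Q\boldsymbol\theta+\sum_{t<N}\mathbf C_t\boldsymbol\zeta_t$, where
$$
\mathbf Q=\frac2N\sum_{s=N/2}^{N-1}(\mathbf I-\mathbf K)^s,\qquad
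\mathbf C_t=\frac2N\sum_{s=\max(N/2,\,t+1)}^{N-1}\mathbf K(\mathbf I-\mathbf K)^{s-t-1}.
$$

**Bias.** We have $\|\mathbf Q\|\le1$ and
$$
\|\mathbf Q\mathbf H^{1/2}\boldsymbol\Phi\|^2=\eta^{-1}\|\mathbf Q\mathbf K\mathbf Q\|\le\eta^{-1}\max_{0\le z\le1}z(1-z)^N\le\frac1{\eta N}.
$$
Splitting $\mathbf w^*=(\mathbf w^*-\boldsymbol\Phi\mathbf c)+\boldsymbol\Phi\mathbf c$ bounds $\|\mathbf Q\boldsymbol\theta\|^2$ by the first two terms of the claim.

**Variance.** Each $\mathbf C_t$ has rank at most $D$ and norm at most $2/N$. Hence $\|\mathbf C_t\|_F^2\le4D/N^2$, and (7) gives the last term. ∎

## Appendix B. Analysis of Preconditioned SGD with Known Moments

Given a unit vector $\mathbf u$ and a law for $(g,\tau)\in\mathbb R\times[0,\infty)$, generate
$$
\mathbf x=g\mathbf u+\sqrt\tau\,(\mathbf I-\mathbf u\mathbf u^\top)\mathbf z,\qquad \mathbf z\sim\mathcal N(\mathbf 0,\mathbf I)\text{ independent of }(g,\tau). \tag{8}
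$$
Under the reference law $\pi_0$, the scale $\tau$ is uniform on $[1/2,3/2]$ and $g\mid\tau\sim\mathcal N(0,\tau)$. Then $\mathbf x$ is distributed as $\sqrt\tau\,\mathbf z$, whatever $\mathbf u$ is. It has $\mathbf H=\mathbf I$ and $\alpha=3\,\mathbb E\tau^2=13/4$.

**Lemma B.1.** *For every $k\ge4$ there is $B_k\ge1$ with the following property. Let $R\ge1$ and $p>0$ satisfy $\delta:=2B_kpR^k\le1$. Then there is a law $\pi_1$ with $|d\pi_1/d\pi_0-1|\le\delta$ such that (8) defines a $k$-matched family when $(g,\tau)=(R,0)$ with probability $p$ and $(g,\tau)\sim\pi_1$ otherwise.*

*Proof.* Consider the monomials in $(g,\tau)$ of degree at most $k$. Their Gram matrix under $\pi_0$ restricted to $\{|g|\le1\}$ is invertible. So there is a function $\psi$, equal to a polynomial of degree at most $k$ on that set and to zero elsewhere, such that
$$
\mathbb E_{\pi_0}[f\psi]=f(R,0)-\mathbb E_{\pi_0}f\qquad\text{whenever }\deg f\le k .
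$$
For monomials the right side is $O_k(R^k)$. Hence $|\psi|\le B_kR^k$ on the support of $\pi_0$, for some $B_k\ge1$. Taking $f=1$ gives $\mathbb E_{\pi_0}\psi=0$.

Set $d\pi_1/d\pi_0=1-p\psi/(1-p)$. Since $\delta\le1$ forces $p\le1/2$, this is a probability density within $\delta$ of one. Moreover $pf(R,0)+(1-p)\mathbb E_{\pi_1}f=\mathbb E_{\pi_0}f$ whenever $\deg f\le k$. Given $(g,\tau)$, every moment of $\mathbf x$ of order at most $k$ is such a polynomial, because odd powers of $\sqrt\tau$ have zero coefficient. These moments therefore agree with those of the reference law. As $k\ge4$, so do $\mathbf H$ and $\alpha$. ∎

We call a sample *short* if $(g,\tau)=(R,0)$, and *long* otherwise.

**Lemma B.2.** *If $d\ge11N^2$, ridge regression with $\lambda=1$ has expected excess risk at most*
$$
(1-p)^N+\frac2{NpR^2}+\frac1N
$$
*on every member of this family.*

*Proof.* Let $N_1$ be the number of short samples and $\xi_+$ the sum of their noises. For the long samples, let $\mathbf g$ collect the coordinates along $\mathbf u$, let $\mathbf Z$ collect the other $d-1$ coordinates, and let $\boldsymbol\xi$ collect the noises. Write the ridge solution as $\omega\mathbf u+\mathbf w_\perp$, and put $\mathbf W=(\mathbf I+\mathbf Z\mathbf Z^\top)^{-1}$. Minimizing over $\mathbf w_\perp$ and then over $\omega$ gives
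$$
\mathbf w_\perp=\mathbf Z^\top\mathbf W\big((1-\omega)\mathbf g+\boldsymbol\xi\big),\qquad
1-\omega=\frac{1-R\xi_+-\mathbf g^\top\mathbf W\boldsymbol\xi}{1+N_1R^2+\mathbf g^\top\mathbf W\mathbf g}.
$$
Since $\mathbf W^2\preceq\mathbf W$, averaging over the noise gives $\mathbb E_\xi(1-\omega)^2\le(1+N_1R^2)^{-1}$. For $N_1\ge1$ this is at most $2/((N_1+1)R^2)$, and $\mathbb E(N_1+1)^{-1}\le1/(Np)$. This accounts for the first two terms.

Next, $\mathbf W\mathbf Z\mathbf Z^\top\mathbf W\preceq\mathbf W$ gives $\mathbb E_\xi\|\mathbf w_\perp\|^2\le2\mathbf g^\top\mathbf W\mathbf g+2\operatorname{tr}\mathbf W$. Condition on all the pairs $(g,\tau)$. Long samples have $\tau\ge1/2$, so the inverse-Wishart mean yields
$$
\mathbb E\mathbf W\preceq\mathbb E(\mathbf Z\mathbf Z^\top)^{-1}\preceq\frac{2}{d-N-2}\,\mathbf I .
$$
As $\mathbb E\|\mathbf g\|^2\le N$, we obtain $\mathbb E\|\mathbf w_\perp\|^2\le8N/(d-N-2)\le1/N$. ∎

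**Lemma B.3.** *Suppose $M\delta^2\le1/2$ and $T\le d/64$. For every $(k,M)$-rule there is a $\mathbf u$ for which the conditional risk of (2) is at least $1/2$, with probability at least $(1-p)^M/2$.*

*Proof.* Once its matrices are fixed, (2) is a linear estimator with finite second moments. Taking expectations gives
$$
\mathbb E\mathbf w_{t+1}=\sum_{s\le t}\mathbf G_{t,s}\mathbf H(\mathbf w^*-\mathbb E\mathbf w_s).
$$
Since $\mathbf H=\mathbf I$, the matrix $\mathbf F$ of Lemma A.1 is a function of the $\mathbf G_{t,s}$ alone. By that lemma and (3), the conditional risk is at least $\|\mathbf u-\mathbf F\mathbf u\|^2+\|\mathbf F\|_F^2/T$. It can therefore be below $1/2$ only on the event
$$
\mathcal B=\{\|\mathbf F\|_F^2\le T/2,\ \|\mathbf F\mathbf u\|\ge1/4\}.
$$

Draw $\mathbf u$ uniformly from the sphere. For $i=0,1$, let $\mathbb Q_i$ be the joint law when the unlabeled samples are generated by (8) from $\pi_i$. Under $\mathbb Q_0$, the samples and the supplied moments are independent of $\mathbf u$, and hence so is $\mathbf F$. Markov's inequality gives $\mathbb Q_0(\mathcal B)\le8T/d\le1/8$.

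On the latent variables, the likelihood ratio $d\mathbb Q_1/d\mathbb Q_0$ has second moment at most $(1+\delta^2)^M\le2$. Cauchy–Schwarz then gives $\mathbb Q_1(\mathcal B)\le1/2$. In the actual family, all $M$ unlabeled samples are long with probability $(1-p)^M$, and their conditional law is the one under $\mathbb Q_1$. The claim thus holds on average over $\mathbf u$, and hence for some $\mathbf u$. ∎

**Proof of Theorem 1.** Take $R=1$, $p=1/(2B_k)$ and $c_k=p/32\le1/64$. Parts 1 and 2 follow from Lemmas B.2 and B.3.

For part 3, the mean output is $\mathbf F\mathbf u$, where $\mathbf F$ is an average of the matrices $\mathbf I-(\mathbf I-\eta\mathbf G)^t$ with $t<T$. Thus $\mathbf F\preceq T\eta\mathbf G$, and
$$
\mathbf u^\top\mathbf F\mathbf u\le T\cdot\frac{\mathbf u^\top\mathbf G\mathbf u}{\operatorname{tr}\mathbf G}.
$$

**Case I: $M\le d/2$.** Here $\mathbf G\preceq\mathbf I$ and $\operatorname{tr}\mathbf G\ge d-M$, so the fraction is at most $2/d$.

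**Case II: $M>d/2$.** Since $1\le T\le pd/32$, we have $pM\ge16$. By the Chebyshev and Markov inequalities, with probability at least $1/2$ there are at least $pM/2$ short samples and $\operatorname{tr}\boldsymbol\Sigma\le4d$. The first fact gives $\mathbf u^\top\mathbf G\mathbf u\le(1+\beta p/2)^{-1}$. The second gives $\operatorname{tr}\mathbf G\ge d/(1+4\beta)$ by convexity. The fraction is then at most $8/(pd)$ for every $\beta$.

In both cases $\mathbf u^\top\mathbf F\mathbf u\le1/4$, so the conditional risk is at least $9/16$. ∎

## Appendix C. Analysis of Preconditioned SGD with Unlabeled Data

We use the following result, which is Theorem 3.1 in the arXiv version of Oliveira (2016), specialized to rank-one summands.

**Lemma C.1 (Oliveira).** *Let $\boldsymbol\Sigma$ be the empirical second-moment matrix of $n$ i.i.d. vectors in $\mathbb R^m$ that have second-moment matrix $\mathbf H$ and satisfy Assumption 1. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
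$$
\boldsymbol\Sigma\succeq\Big(1-7\sqrt{\alpha\,(m+2\log(2/\delta))/n}\Big)\mathbf H .
$$

For a large enough $C$, the hypothesis of Theorem 2 ensures that $\ell,m\ge1$, $N\ge\alpha/\varepsilon$, $n\gtrsim\varepsilon N$ and $m\gtrsim\varepsilon N/\alpha$. Define
$$
\mathcal G_S=\big\{\|\mathbf w\|_{\mathbf H}^2\le2\|\mathbf U\mathbf w\|^2\text{ for all }\mathbf w\in\mathcal R_S\big\},\qquad
\chi_S=\prod_{S'\supseteq S,\ |S'|\le q}\mathbf 1_{\mathcal G_{S'}},
$$
and let $\mathcal G=\{\chi_\emptyset=1\}$. The matrix $\mathbf U\mathbf J_S$ is the orthogonal projector onto $\mathbf U\mathcal R_S$. On $\mathcal G_S$ the map $\mathbf U$ is injective on $\mathcal R_S$, so
$$
\|\mathbf H^{1/2}\mathbf J_S\|\le\sqrt2,\qquad \mathbf J_S\mathbf U\mathbf w=\mathbf w\quad\text{for all }\mathbf w\in\mathcal R_S. \tag{9}
$$

**Lemma C.2.** *There are at most $(17/\varepsilon)^q$ sets $S$, and $\mathbb P(\mathcal G)\ge1-e^{-c\varepsilon N/\alpha}$.*

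*Proof.* Since $\ell\ge\varepsilon N/(4q)$, the number of blocks is $\lceil N/\ell\rceil+q\le6q/\varepsilon$. The number of sets of at most $q$ blocks is therefore at most $(6e/\varepsilon)^q$.

Condition on the pool and on $\boldsymbol\Omega$. Apply Lemma C.1 to the projections of the anchors onto $\mathcal R_S$, which has dimension at most $m$, with $\delta=2e^{-n/(1600\alpha)}$. This gives $\mathbb P(\mathcal G_S^c)\le\delta$. A union bound and the hypothesis on $N$ finish the proof. ∎

Now fix $\mathbf w^*$, and put
$$
\mathbf a=\mathbf U\mathbf w^*,\qquad \Delta=b+\frac\alpha\varepsilon\|\boldsymbol\theta\|^2\Big(v+\frac1N\Big).
$$
Lemma A.1 and $N\ge\alpha/\varepsilon$ imply
$$
\Delta\le3b+\frac{3\alpha}\varepsilon\|\boldsymbol\theta\|^2v. \tag{10}
$$
The next lemma shows that the fits to pure noise nearly span the target.

**Lemma C.3.** *We have $\kappa^2:=\max_S\mathbb E\big[\mathbf 1_{\mathcal G_S}\|\mathbf w^*-\mathbf J_S\mathbf a\|_{\mathbf H}^2\big]\lesssim\Delta$.*

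*Proof.* Let $\mathbf w_S$ be the $\mathbf H$-orthogonal projection of $\mathbf w^*$ onto $\mathcal R_S$. Condition on $\mathbf X_S$ and put $\mathbf f=\mathbf X_S\mathbf w^*$. The vector $\boldsymbol\Omega\boldsymbol\Omega^\top\mathbf f/m$ has mean $\mathbf f$ and covariance $(\|\mathbf f\|^2\mathbf I+\mathbf f\mathbf f^\top)/m$, and its image under $\mathbf L_S$ lies in $\mathcal R_S$. Hence
$$
\mathbb E_{\boldsymbol\Omega}\|\mathbf w^*-\mathbf w_S\|_{\mathbf H}^2\le\|\mathbf w^*-\mathbf L_S\mathbf f\|_{\mathbf H}^2+\frac{2\|\mathbf f\|^2}m\|\mathbf H^{1/2}\mathbf L_S\|_F^2 .
$$
We use this bound when $\|\mathbf f\|^2\le2N\|\boldsymbol\theta\|^2$. The opposite event has probability at most $\alpha/N$ by Chebyshev's inequality, and there we use $\|\mathbf w^*-\mathbf w_S\|_{\mathbf H}\le\|\boldsymbol\theta\|$. This gives
$$
\mathbb E\|\mathbf w^*-\mathbf w_S\|_{\mathbf H}^2\le b+\frac{4Nv}m\|\boldsymbol\theta\|^2+\frac\alpha N\|\boldsymbol\theta\|^2\lesssim\Delta .
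$$

On $\mathcal G_S$, (9) gives $\mathbf w^*-\mathbf J_S\mathbf a=(\mathbf I-\mathbf J_S\mathbf U)(\mathbf w^*-\mathbf w_S)$. The $\mathbf H$-norm of this vector is at most $\|\mathbf w^*-\mathbf w_S\|_{\mathbf H}+\sqrt2\,\|\mathbf U(\mathbf w^*-\mathbf w_S)\|$. The claim follows because $\mathbf U$ is independent of $\mathbf w_S$ and $\mathbb E\,\mathbf U^\top\mathbf U=\mathbf H$. ∎

The main step is to show that $\mathbf A_\emptyset$ has the two properties of the mean matrix $\mathbf F$ in Lemma A.1: it has small Frobenius norm, and it nearly fixes the target.

**Lemma C.4.** *We have $\mathbb E[\chi_\emptyset\|\mathbf A_\emptyset\|_F^2]\le11Nv$ and $\mathbb E[\chi_\emptyset\|(\mathbf I-\mathbf A_\emptyset)\mathbf a\|^2]\lesssim\Delta$.*

*Proof.* By downward induction, $(\mathbf J_S,\mathbf A_S,\chi_S)$ is a function of $\mathbf U$, $\boldsymbol\Omega$ and the pool points outside $S$. The sets $S_t$ are deterministic. Consequently,
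$$
\mathbf x_{S,t}\text{ is independent of }(\mathbf J_{S_t},\mathbf A_{S_t},\chi_{S_t},\mathbf a),\qquad\text{and}\qquad\chi_S\le\chi_{S_t}. \tag{11}
$$
The matrix $\mathbf L_S$ does depend on $\mathbf x_{S,t}$. We separate it from $\mathbf Y_S$ using the deterministic bounds
$$
\|(\mathbf I-\mathbf P_S)\mathbf U\mathbf L_S\|^2\le\frac1{8N},\qquad \operatorname{rank}\mathbf P_S\le8N\|\mathbf U\mathbf L_S\|_F^2. \tag{12}
$$

**Size.** Let $f_j=\max_{|S|=j}\mathbb E[\chi_S\|\mathbf A_S\|_F^2]$, so that $f_q=0$. Take $|S|=j<q$. The two terms of (4) have orthogonal ranges, so (12) gives
$$
\|\mathbf A_S\|_F^2\le8N\|\mathbf U\mathbf L_S\|_F^2+\frac{\|\mathbf Y_S\|_F^2}{8N}.
$$
We have $\mathbb E\|\mathbf U\mathbf L_S\|_F^2=v$. By (11) and (9),
$$
\mathbb E[\chi_S\|\mathbf Y_S\|_F^2]\le\sum_{t=1}^N\mathbb E\big[\chi_{S_t}\|\mathbf H^{1/2}\mathbf J_{S_t}\mathbf A_{S_t}\|_F^2\big]\le2Nf_{j+1}.
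$$
Thus $f_j\le8Nv+f_{j+1}/4$, and $f_0\le11Nv$.

**Bias.** Let $h_j^2=\max_{|S|=j}\mathbb E[\chi_S\|(\mathbf I-\mathbf A_S)\mathbf a\|^2]$, so that $h_q\le\|\boldsymbol\theta\|$. For $|S|=j<q$, (4) gives
$$
(\mathbf I-\mathbf A_S)\mathbf a=(\mathbf I-\mathbf P_S)\mathbf U(\mathbf w^*-\mathbf L_S\mathbf X_S\mathbf w^*)+(\mathbf I-\mathbf P_S)\mathbf U\mathbf L_S(\mathbf X_S\mathbf w^*-\mathbf Y_S\mathbf a).
$$
The first term has second moment at most $b$. The $t$-th entry of $\mathbf X_S\mathbf w^*-\mathbf Y_S\mathbf a$ is the inner product of $\mathbf x_{S,t}$ with
$$
(\mathbf w^*-\mathbf J_{S_t}\mathbf a)+\mathbf J_{S_t}(\mathbf I-\mathbf A_{S_t})\mathbf a .
$$
By (11), (9) and Minkowski's inequality,
$$
\mathbb E\big[\chi_S\|\mathbf X_S\mathbf w^*-\mathbf Y_S\mathbf a\|^2\big]\le N\big(\kappa+\sqrt2\,h_{j+1}\big)^2 .
$$
Together with (12), this gives $h_j\le\sqrt b+\kappa/\sqrt8+h_{j+1}/2$. Iterating, $h_0\le2\sqrt b+\kappa+2^{-q}\|\boldsymbol\theta\|$. Since $2^{-q}\le1/N$, Lemma C.3 yields $h_0^2\lesssim\Delta$. ∎

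**Proof of Theorem 2.** Every unit vector $\mathbf z$ in the range of $\boldsymbol\Pi$ has $\|(\mathbf I-\mathbf A_\emptyset)\mathbf z\|\le1/2$, and hence $\|\mathbf A_\emptyset\mathbf z\|\ge1/2$. The remaining singular values of $\mathbf I-\mathbf A_\emptyset$ exceed $1/2$. Therefore
$$
D\le4\|\mathbf A_\emptyset\|_F^2,\qquad \|(\mathbf I-\boldsymbol\Pi)\mathbf a\|\le2\|(\mathbf I-\mathbf A_\emptyset)\mathbf a\|. \tag{13}
$$
Lemma C.4 gives $\mathbb E[\mathbf 1_{\mathcal G}D]\le44Nv$, which proves the rank bound.

Put $\boldsymbol\Phi=\mathbf J_\emptyset\boldsymbol\Pi$, so that $\mathbf G=\boldsymbol\Phi\boldsymbol\Phi^\top$. On $\mathcal G$, (9) gives $\operatorname{tr}(\mathbf G\mathbf H)\le2D$. Hence Lemma A.2 applies, conditionally on the unlabeled data and $\boldsymbol\Omega$. We apply it with $\mathbf c=\mathbf a$ if $\|\mathbf a\|^2\le2\|\boldsymbol\theta\|^2$, and with $\mathbf c=\mathbf 0$ otherwise.

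**Bias.** In the first case, (9) and (13) give
$$
\|\mathbf w^*-\boldsymbol\Phi\mathbf c\|_{\mathbf H}\le\|\mathbf w^*-\mathbf J_\emptyset\mathbf a\|_{\mathbf H}+2\sqrt2\,\|(\mathbf I-\mathbf A_\emptyset)\mathbf a\| .
$$
The second case has probability at most $\alpha/n$ by Chebyshev's inequality, and there the left side equals $\|\boldsymbol\theta\|$. Lemmas C.3 and C.4 thus give $\mathbb E[\mathbf 1_{\mathcal G}\|\mathbf w^*-\boldsymbol\Phi\mathbf c\|_{\mathbf H}^2]\lesssim\Delta$. Moreover,
$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{\|\mathbf c\|^2}{\eta N}\Big]\le\frac{8\alpha\|\boldsymbol\theta\|^2(44Nv+1)}N\lesssim\Delta .
$$

**Variance.** The last term of Lemma A.2 contributes at most $352(\sigma^2+\alpha\|\boldsymbol\theta\|^2)v$.

Adding these bounds and using (10) proves the risk bound. The event $\mathcal G$ does not depend on $\mathbf w^*$ or $\sigma$, and Lemma C.2 bounds its probability. ∎

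## Appendix D. Analysis of the Unlabeled Sample Threshold

**Proof of Theorem 3.** Use the family of Lemma B.1 with $R^2=N^\gamma$ and $(1-p)^N=N^{-\gamma}$. Then $R^k=N^{1/4}$ and
$$
\frac{\gamma\log N}{2N}\le p\le\frac{\gamma\log N}N .
$$
Hence $\delta=O_k(N^{-3/4}\log N)$, so $\delta\le1$ and $N\delta^2\le1/2$ for large $N$. By Lemma B.2, the ridge risk is at most
$$
N^{-\gamma}\Big(1+\frac4{\gamma\log N}\Big)+\frac1N\le2N^{-\gamma}
$$
for large $N$. Part 2 follows from Lemma B.3, since $(1-p)^M=N^{-\gamma M/N}$. The expected risk of (2) is then at least $N^{-\gamma M/N}/4$, which gives the stated ratio. ∎

For the remark on $M=o(N)$, keep the same $R$ and take $p=\min\{\gamma\log N,\sqrt{N/M}\}/N$. The bound on $\delta$ is unchanged. Since $Np\to\infty$, the ridge risk tends to zero by Lemma B.2. Since $Mp\to0$, the failure probability in Lemma B.3 is $1/2-o(1)$.
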